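\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}

\title{Intractability of Game-Stationary Points for Smooth Minimax Problems with Rank-One Coupling and Only Fold Degeneracies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game stationarity is the standard first-order target in nonconvex--nonconcave minimax optimization. Polynomially many gradient evaluations suffice when the players are decoupled and, by a recent result of Dong, Yao and Zhang, when all stationary points of the max-player are nondegenerate. We show that problems which depart minimally from both cases are as hard as general ones. Every smooth minimax problem over a box reduces, query for query and with polynomial loss of accuracy, to an unconstrained problem $\min_x\max_y f(x)+x_1y_1+g(y)$, where $g$ is explicit and depends only on the dimension. The max-player has at most two local maxima, and its only degenerate stationary points are well-conditioned folds. Finding a game-stationary point of such a problem is therefore PPAD-hard and requires exponentially many queries, although its global minimax points are known in advance. In particular, nondegeneracy cannot be weakened to any open, coordinate-free local condition that ignores the signs of curvature. We also give a first-order method for bilinear coupling of any fixed rank that needs no nondegeneracy and whose query count is independent of both dimensions. Together, these results show that the dimension-free deterministic complexity is $\exp(\epsilon^{-\Theta(1)})$ for every fixed positive rank.
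\end{abstract}

\section{Introduction}

Adversarial training, generative modeling and many other learning problems are zero-sum games between two players \cite{gan,madry}. In unconstrained form they read
\begin{equation}
\min_{x\in\R^d}\max_{y\in\R^m}F(x,y).
\end{equation}
If $F$ is nonconvex in $x$ and nonconcave in $y$, a saddle point need not exist. The usual goal is then an \emph{$\epsilon$-stationary point} of the game, that is, a pair with
\begin{equation}\label{eq:stat}
\norm{\nabla_xF(x,y)}+\norm{\nabla_yF(x,y)}\le\epsilon .
\end{equation}

We study two kinds of structure that could make this goal tractable. One is regularity of the max-player's stationary points. The other is low-dimensional interaction. We say that $F$ has \emph{coupling rank $r$} if
\begin{equation}\label{eq:rank}
F(x,y)=f(x)+x^\top Cy+g(y),\qquad \operatorname{rank}C=r .
\end{equation}
For $r=0$, descent on $f$ and ascent on $g$ reach \eqref{eq:stat} in $O(\epsilon^{-2})$ steps. For $r=1$, after rotating and rescaling, the interaction is the single product $x_1y_1$. The game field $(\nabla_xF,-\nabla_yF)$ is then the gradient of $f-g$ plus a rotation in one fixed plane.

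\subsection{Literature review}

Polynomial guarantees are known when the inner problem is concave \cite{lin,zhang}, when it satisfies a Polyak--\L{}ojasiewicz inequality \cite{nouiehed}, and when the game field satisfies a weak Minty condition \cite{diak}. These assumptions are global. Dong, Yao and Zhang \cite{dyz} showed that a local one suffices. They minimize a smooth penalty function and obtain an $\widetilde O(\epsilon^{-2})$ bound under a compactness assumption and an inverse-Lipschitz condition. The latter holds if $\nabla^2_{yy}F$ is nonsingular at all max-player stationary points, whatever its signature. The same nondegeneracy is used in bilevel optimization by Bolte et al.\ \cite{bolte}.

Nondegeneracy for every $x$ is not generic, since it prevents stationary points from appearing or disappearing as $x$ moves \cite[Example~2.1]{jiang}. In a generic one-parameter family they do so through \emph{folds}, with local model $y_1^3+x_1y_1\pm y_2^2\pm\dots\pm y_m^2$ \cite{cerf,agv}. Jiang et al.\ \cite{jiang} assume that all degeneracies are folds and derive complexity bounds for a smoothed bilevel objective, which is a different target from \eqref{eq:stat}.

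On the negative side, Daskalakis, Skoulakis and Zampetakis \cite{dsz} proved intractability under constraints that couple the players. Over a box, Bernasconi and Castiglioni \cite{bc} proved PPAD-hardness. Bernasconi, Castiglioni, Celli and Hollender then proved an exponential query lower bound \cite{bcch1} and PPAD-hardness for quadratics \cite{bcch2}; see also \cite{apsy}. The constructions of \cite{bc,bcch1,bcch2} couple polynomially many pairs of variables and encode the hard instance in the coupling terms. They give no control over the singularities of the inner problem. Hardness is also known with one variable per player \cite{kpsz,truegd}, but there a grid search takes time polynomial in the smoothness constant and $1/\epsilon$.

This leaves the following question open:
\begin{center}
\emph{Is game stationarity tractable if the max-player degenerates only through folds, or if the players interact only through one scalar product?}
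\end{center}
We show that it is intractable even when both restrictions hold.

\subsection{Our contributions}

\paragraph{Summary of contributions.}
First, we construct a universal max-player. It observes one scalar and has only folds, and every smooth minimax problem over a box reduces to a game against it (Theorem~\ref{thm:transfer}). This carries the lower bounds of \cite{bcch1,bcch2} over to coupling rank one (Theorem~\ref{thm:lower}). Second, we show that every natural local condition that admits a degenerate point admits these hard instances (Proposition~\ref{prop:natural}). In this sense the nondegeneracy condition of \cite{dyz} is the weakest possible. Third, we prove a dimension-free upper bound for every fixed coupling rank (Theorem~\ref{thm:upper}).

\paragraph{Our construction.}
Consider the game
\begin{equation}\label{eq:mirror}
F_0(w,y):=\phi(w)+(\beta^\top w)(\beta^\top y)-\phi(y),\qquad w,y\in\R^{2k},
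\end{equation}
where $\phi$ is a quadratic with a radial regularizer. We choose $\phi$ and $\beta$ so that, in the plane of the two scalars $\beta^\top w$ and $\beta^\top y$, the max-player's stationary points trace a double spiral. The min-player's stationary points trace the same spiral turned by a right angle. The two curves meet only at their center, where $\phi$ has $k$ directions of negative curvature. One product thus forces the min-player to stand at a saddle of its own objective. We plant an arbitrary minimax problem in that saddle.

\paragraph{Oracle complexity.}
Let $L$ be the smoothness constant and $\Delta$ the initial duality gap. For every fixed rank $r\ge1$, the dimension-free deterministic complexity of \eqref{eq:stat} is
\[
\exp\bigl((L\Delta/\epsilon^2)^{\Theta(1)}\bigr)
\]
(Corollary~\ref{cor:complexity}), whereas it is $O(L\Delta/\epsilon^2)$ for $r=0$. The upper bound comes from running descent forward in time and ascent backward in time.

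\section{Setup and the universal max-player}

All vector norms are Euclidean and all matrix norms are spectral.

\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
For some $L,\Delta>0$, the gradient $\nabla F$ is $L$-Lipschitz and $\sup_yF(0,y)-\inf_xF(x,0)\le\Delta$.
\end{assumption}

The penalty function of \cite{dyz}, with proximal parameter $2L$, is $P_\rho:=F+\rho\mathcal G$, where
\begin{equation}\label{eq:gap}
\mathcal G(x,y):=\max_v\bigl\{F(x,v)-L\norm{v-y}^2\bigr\}-F(x,y)\ \ge\ \frac{\norm{\nabla_yF(x,y)}^2}{6L}.
\end{equation}
The inequality follows by taking $v=y+\nabla_yF(x,y)/(3L)$. Our hard instances satisfy the compactness assumption of that paper, in the following form.

\begin{assumption}[Bounded penalty sublevel sets]\label{as:compact}
There are $\rho_c\ge1$ and $D>0$ such that, for all $\rho\ge\rho_c$, the inequality $P_\rho(x,y)\le\sup_vF(0,v)+1$ implies $\norm{(x,y)}\le D$.
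\end{assumption}

\begin{assumption}[Uniform folds]\label{as:fold}
The map $\nabla_yF$ is $C^2$, $\norm{\nabla^3_{yyy}F}\le L$, and there is $\mu>0$ with the following property. If $\norm{\nabla_yF(x,y)}\le\mu$ and $v$ is a unit vector with $\norm{\nabla^2_{yy}F(x,y)v}\le\mu$, then
\[
|\nabla^3_{yyy}F(x,y)[v,v,v]|\ge\mu,\qquad \norm{\nabla^2_{xy}F(x,y)v}\ge\mu .
\]
\end{assumption}

\begin{remark}\label{rem:fold}
A cubic form is odd, so it vanishes somewhere on every great circle. Hence Assumption~\ref{as:fold} allows at most one eigenvalue of $\nabla^2_{yy}F$ in $[-\mu,\mu]$ wherever $\norm{\nabla_yF}\le\mu$. If there is never such an eigenvalue, Taylor's theorem gives the inverse-Lipschitz condition of \cite{dyz} with constant $2/\mu$ within radius $\mu/L$. Their method then finds an $\epsilon$-stationary point in polynomially many queries. We will see that allowing this one eigenvalue makes the complexity exponential.
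\end{remark}

We next show that no natural condition lies strictly between nondegeneracy and folds. Fix an order $s\ge3$. A \emph{local condition} is a sequence of sets $\mathcal R_m$, $m\ge1$, of polynomials in $m$ variables of degree at most $s$ without constant or linear terms. An objective $F$ satisfies it if, whenever $\nabla_yF(x,y)=0$, the Taylor polynomial of $v\mapsto F(x,y+v)-F(x,y)$ lies in $\mathcal R_m$. We call the condition \emph{natural} if each $\mathcal R_m$ is open and invariant under smooth local changes of variables, and if, for either sign,
\[
P\in\mathcal R_m\iff P\pm v_{m+1}^2\in\mathcal R_{m+1}.
\]
The last requirement says that, as in \cite{dyz}, the signs of the nondegenerate directions play no role.

\begin{proposition}\label{prop:natural}
A natural local condition either forces $\nabla^2_{yy}F$ to be nonsingular at all max-player stationary points, or holds for every $F$ that is $C^s$ in $y$ and satisfies Assumption~\ref{as:fold}.
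\end{proposition}

The proof is in Appendix~\ref{app:natural}. We now construct the max-player. Fix $k\ge2$ and write $y=(a,b)\in\R^k\times\R^k$. Let $S$ be the $k\times k$ upper triangular matrix with entries $1/2$ on the diagonal and $1$ above it, and put
\[
B:=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix},\qquad \beta:=(\mathbf 1,0)\in\R^{2k}.
\]
The matrix $S^{-1}$ has entries $2$ on the diagonal and $4(-1)^{l-j}$ in positions $j<l$. Therefore
\begin{equation}\label{eq:B}
\norm{B}=\norm S\le k,\qquad \norm{B^{-1}}=\norm{S^{-1}}\le4k,\qquad \beta^\top B^{-1}\beta=0 .
\end{equation}
The eigenvalues of $B$ are plus and minus the singular values of $S$.

Fix a nonincreasing piecewise polynomial $\chi$ with rational data, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We take $\chi$ to be $C^2$; any higher fixed order of smoothness works equally well. Define
\[
\ell(s):=\int_0^s\chi\Bigl(\frac{s'}{2k}\Bigr)ds',\qquad
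\phi(y):=\frac12\int_0^{\norm y^2}\ell(s)\,ds-\frac12y^\top By .
\]
For $\norm y^2\le2k$ this is the quartic $\frac14\norm y^4-a^\top Sb$. The cutoff only serves to make $\nabla\phi$ globally Lipschitz. With $\lambda=\ell(\norm y^2)$,
\begin{equation}\label{eq:dphi}
\nabla\phi(y)=(\lambda I-B)y,\qquad \nabla^2\phi(y)=\lambda I-B+2\ell'(\norm y^2)\,yy^\top .
\end{equation}
In particular $\norm{\nabla^2\phi}\le13k$ everywhere, and $\nabla^2\phi(y)\succeq kI$ when $\norm y^2\ge2k$.

Equations of the form $(\lambda I-B)y=t\beta$ are familiar from trust-region subproblems \cite{more,martinez}. For our $B$ and $\beta$ they reduce to a plane rotation, as in the Pr\"ufer angle method of Sturm--Liouville theory. For $\lambda\ge0$ write
\[
\lambda+\tfrac{\ii}{2}=\nu e^{\ii\theta},\qquad \nu\ge\tfrac12,\quad \theta\in(0,\tfrac\pi2],
\]
and let $\xi=\xi(\lambda)\in\R^{2k}$ be the unit vector with $a_j+\ii b_j=e^{\ii(2j-1)\theta}/\sqrt k$.

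\begin{lemma}\label{lem:rot}
Let $\lambda\ge0$ and $\norm{(\lambda I-B)y-t\beta}\le\eta$. Then there is $\sigma\in\R$ with
\begin{equation}\label{eq:rot}
\nu\norm{y-\sigma\xi}\le2k\eta,\qquad
\bigl|\sqrt k\,(t+\ii\beta^\top y)-\sigma\nu e^{2\ii k\theta}\bigr|\le2k\eta .
\end{equation}
The solutions $(y,t)$ of $(\lambda I-B)y=t\beta$ are exactly the multiples of $\bigl(\xi,\ \nu\cos(2k\theta)/\sqrt k\bigr)$.
\end{lemma}

Thus the solutions of $\nabla\phi(y)=t\beta$ form a single curve,
\begin{equation}\label{eq:curve}
y=\sigma\xi,\qquad t+\ii\beta^\top y=\frac{\sigma\nu}{\sqrt k}\,e^{2\ii k\theta},\qquad \lambda=\ell(\sigma^2),\quad\sigma\in\R .
\end{equation}
As $|\sigma|$ grows, the modulus of $t+\ii\beta^\top y$ increases and its argument turns by almost $k\pi$. This is the double spiral.

\begin{proposition}\label{prop:fold}
Let $\mu:=(10k)^{-4}$.
\begin{enumerate}[label=(\roman*)]
\item If $\norm{\nabla\phi(y)-t\beta}\le\mu$, $\norm v=1$ and $\norm{\nabla^2\phi(y)v}\le\mu$, then $|\nabla^3\phi(y)[v,v,v]|\ge\mu$ and $|\beta^\top v|\ge\mu$.
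\item The Hessian $\nabla^2\phi$ is singular at exactly $2k$ points of the curve \eqref{eq:curve}.
\item For every $t$, the function $y\mapsto t\beta^\top y-\phi(y)$ has at most $2k+1$ stationary points and at most two local maximizers.
\end{enumerate}
\end{proposition}

The next result is the key to the reduction. It says, in quantitative form, that the two spirals meet only at the origin.

\begin{proposition}\label{prop:mirror}
Let $F_0$ be given by \eqref{eq:mirror} and let $\eta\le1/(128k^2)$. If $\norm{\nabla_wF_0(w,y)}\le\eta$ and $\norm{\nabla_yF_0(w,y)}\le\eta$, then $\max\{\norm w,\norm y\}\le24k\eta$.
\end{proposition}

These three statements are proved in Appendices~\ref{app:rot}--\ref{app:mirror}.

\section{Stationarity transfer and oracle complexity}

\subsection{Approximate stationarity transfer}

Let $q:[0,1]^n\times[0,1]^k\to[-1,1]$, with $n\ge1$, be any function such that $q$ and $\nabla q$ are $1$-Lipschitz. The first block of variables minimizes and the second maximizes. Put $J:=\operatorname{diag}(I_n,-I_k)$. Following \cite{bcch1}, for $\delta\in(0,1]$ we call $\bar z\in[0,1]^{n+k}$ a \emph{$\delta$-solution} for $q$ if
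\begin{equation}\label{eq:sol}
-(J\nabla q(\bar z))_i\,(s-\bar z_i)\le\delta\qquad\text{for all $i$ and all $s\in[0,1]$}.
\end{equation}

Set $N:=n+k+\lceil1/\delta\rceil$, $\kappa:=1/(2N)$ and $\tau:=N^{-\alpha}$, where $\alpha$ is a positive integer chosen below. Let $\Pi$ be the projection of $\R$ onto $[-1,1]$, and let
\[
\psi(s):=\frac12+\Bigl(\frac12-\kappa\Bigr)\int_0^s\chi\Bigl(1+\frac{|s'|-1}{\kappa}\Bigr)ds' .
\]
The function $\psi$ takes values in $[0,1]$ and maps $[-1,1]$ affinely onto $[\kappa,1-\kappa]$. We apply $\Pi$ and $\psi$ to vectors coordinatewise, and define
\[
h(z):=\tau\,q(\psi(z))-\sum_{i=1}^{n+k}J_{ii}\int_0^{z_i}\Pi(s)\,ds,\qquad z\in\R^{n+k}.
\]
The new min-player controls $x=(u,w)\in\R^n\times\R^{2k}$. For $w=(a,b)$ put
\[
Mx:=\bigl(u,\ \tfrac12a+Sb\bigr),\qquad E(x):=\chi\bigl(100k^2\norm x^2\bigr)\,\tau^2h(Mx/\tau).
\]
The new objective is
\begin{equation}\label{eq:F}
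F(x,y):=\underbrace{\tfrac12\norm u^2+\phi(w)+E(x)}_{f(x)}\ +\ (\beta^\top w)(\beta^\top y)\ -\ \phi(y).
\end{equation}
It has coupling rank one. In suitable orthonormal coordinates the coupling term of $F/k$ is $x_1y_1$. The function $q$ enters only through $E$, so the max-player's problem does not depend on it.

\begin{theorem}\label{thm:transfer}
There is an absolute constant $\alpha$ for which \eqref{eq:F} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Assumptions~\ref{as:smooth}--\ref{as:fold} hold with $L,\Delta,\rho_c,D,1/\mu\le N^{O(1)}$.
\item One evaluation of $(F,\nabla F)$ requires one evaluation of $(q,\nabla q)$.
\item If $(x,y)$ is a $\tau^3$-stationary point of $F$, then $\psi(\Pi(Mx/\tau))$ is a $\delta$-solution for $q$.
\item The global minimax points of $F$ depend only on $n$ and $k$.
\end{enumerate}
\end{theorem}

In (iv), a global minimax point is a pair in which $x$ minimizes $\max_vF(\cdot,v)$ and $y$ maximizes $F(x,\cdot)$. The proof is in Appendix~\ref{app:transfer}.

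The same argument covers an adversary with a norm budget, the setting that motivates \cite[Proposition~2.4]{dyz}. The max-player then solves a trust-region subproblem with a fixed Hessian, and the min-player controls only the scale of its linear term.

\begin{corollary}\label{cor:ball}
In \eqref{eq:F}, replace the function $\phi$ by $y\mapsto-\frac12y^\top By$ in both places, and impose $\norm w\le1$ and $\norm y\le1$. Suppose that a feasible pair satisfies
\[
\norm{\nabla_xF+(0,\lambda_ww)}+\norm{\nabla_yF-\lambda_yy}\le\tau^3
\]
with multipliers $\lambda_w,\lambda_y\ge0$ that vanish for inactive constraints. If the absolute constant $\alpha$ is large enough, then $\psi(\Pi(Mx/\tau))$ is a $\delta$-solution for $q$.
\end{corollary}

The proof is in Appendix~\ref{app:ball}.

\subsection{Lower bounds}

We use two results of Bernasconi, Castiglioni, Celli and Hollender.

\begin{theorem}[{\cite[Theorem~6.1]{bcch1}, \cite[Theorem~4.1]{bcch2}}]\label{thm:bcch}
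Let $n=k$. For some accuracy $\delta$ that is inverse polynomial in $k$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every deterministic algorithm that finds a $\delta$-solution needs $2^{k^{\Omega(1)}}$ evaluations of $(q,\nabla q)$ in the worst case.
\item Finding a $\delta$-solution is PPAD-hard when $q$ is a quadratic polynomial given by its coefficients.
\end{enumerate}
\end{theorem}

In (b), our normalization of $q$ is obtained by dividing $q$ and $\delta$ by a polynomial in $k$.

\begin{theorem}\label{thm:lower}
There are accuracies $\epsilon_k\ge k^{-O(1)}$ and classes $\mathcal F_k$ of objectives of the form \eqref{eq:rank} on $\R^{3k}\times\R^{2k}$ with the following properties. All members of $\mathcal F_k$ have the same rank-one matrix $C$, the same function $g=-\phi$ and the same global minimax points. They satisfy Assumptions~\ref{as:smooth}--\ref{as:fold} with $L,\Delta,\rho_c,D,1/\mu\le k^{O(1)}$. Moreover:
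\begin{enumerate}[label=(\roman*)]
\item Every deterministic algorithm that finds an $\epsilon_k$-stationary point of every $F\in\mathcal F_k$ needs $2^{k^{\Omega(1)}}$ evaluations of $(F,\nabla F)$ in the worst case.
\item Finding an $\epsilon_k$-stationary point is PPAD-hard, even when $F$ is given by an explicit piecewise polynomial formula.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=k$ and $\delta$ from Theorem~\ref{thm:bcch}, so that $N=k^{O(1)}$. Let $\mathcal F_k$ consist of the objectives \eqref{eq:F} and let $\epsilon_k=\tau^3$. Theorem~\ref{thm:transfer} gives the stated properties. It also turns an algorithm for $\mathcal F_k$ into one for \eqref{eq:sol} with the same number of queries, which proves (i). If $q$ is a rational quadratic, then $F$, $\nabla F$ and the map $x\mapsto\psi(\Pi(Mx/\tau))$ can be evaluated exactly in polynomial time at rational points. This proves (ii).
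\end{proof}

By Proposition~\ref{prop:natural}, with $\chi$ of class $C^s$, these lower bounds persist under every natural local condition that admits even one degenerate stationary point.

\subsection{Forward descent and backward ascent}

Low coupling rank does remove the dependence on dimension. Consider the recursion
\begin{equation}\label{eq:bvp}
x^{j+1}=x^j-\tfrac1L\nabla_xF(x^j,y^{j+1}),\qquad
y^{j}=y^{j+1}+\tfrac1L\nabla_yF(x^j,y^{j+1}),\qquad 0\le j<T,
\end{equation}
with boundary conditions $x^0=0$ and $y^T=0$. Mixed boundary conditions of this kind are a classical tool near saddle equilibria \cite{shilnikov}. Along a solution of \eqref{eq:bvp} the value $F(x^j,y^j)$ decreases, by at most $\Delta$ in total, so some step has a small gradient.

The system cannot be solved step by step. Under \eqref{eq:rank}, however, each player sees only $r$ numbers per step from the other, and these can be enumerated.

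\begin{theorem}\label{thm:upper}
Let $F$ satisfy Assumption~\ref{as:smooth} and \eqref{eq:rank}, and let $T:=\lceil16L\Delta/\epsilon^2\rceil$. Given $L,\Delta,\epsilon$ and $C$, a deterministic algorithm finds an $\epsilon$-stationary point with at most
\[
3T\,\bigl(2^{T+4}T\bigr)^{2rT}
\]
evaluations of $\nabla F$, for all dimensions $d$ and $m$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Let $Q_r(K)$ be the smallest number of evaluations of $(F,\nabla F)$ with which a deterministic algorithm solves all such problems with rank at most $r$ and $L\Delta/\epsilon^2\le K$, in all dimensions.

\begin{corollary}\label{cor:complexity}
As $K\to\infty$ we have $Q_0(K)=O(K)$, while for every $r\ge1$,
\[
2^{K^{\Omega(1)}}\le Q_r(K)\le2^{O(rK^2)} .
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. The class $\mathcal F_k$ has $L\Delta/\epsilon_k^2\le k^{O(1)}$, so Theorem~\ref{thm:lower} applies with $k=K^{\Omega(1)}$.
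\end{proof}

\begin{remark}[Scope]
We do not determine the exponent of $K$. The number of folds in our instances grows with $k$, and so does the number of positive eigenvalues of $\nabla^2_{yy}F$. We make no claim about conditions that bound either number by a constant.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:natural}}\label{app:natural}

We use two classical normal forms \cite{agv}. Up to a smooth change of variables and an additive constant, a function near a nondegenerate critical point equals $\pm v_1^2\pm\dots\pm v_m^2$. If instead the Hessian has a one-dimensional kernel on which the cubic term is nonzero, the function equals $v_1^3\pm v_2^2\pm\dots\pm v_m^2$.

Suppose that some $P\in\mathcal R_m$ has a singular Hessian at $0$. By openness we may perturb $P$ so that the kernel is one-dimensional and the cubic term is nonzero on it. Changing variables and removing squares gives $v_1^3\in\mathcal R_1$. By openness again, $v_1^3\pm\gamma v_1^2\in\mathcal R_1$ for small $\gamma>0$, and hence $\pm v_1^2\in\mathcal R_1$. Adding squares and changing variables shows that every $\mathcal R_m$ contains all polynomials of both types. Under Assumption~\ref{as:fold}, every max-player stationary point is of one of these types, by Remark~\ref{rem:fold}. \qed

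\subsection{Proof of Lemma~\ref{lem:rot}}\label{app:rot}

Identify $y=(a,b)$ with the complex vector $c_j=a_j+\ii b_j$. Under the same identification, the residual $(\lambda I-B)y-t\beta$ has entries
\[
R_j=\lambda c_j-\Bigl(t+\sum_{l>j}b_l+\frac{b_j}2\Bigr)-\ii\Bigl(\sum_{l<j}a_l+\frac{a_j}2\Bigr),
\]
and $\sum_j|R_j|\le\sqrt k\,\eta$. For $0\le j\le k$ define
\[
Z_j:=t+\sum_{l>j}b_l+\ii\sum_{l\le j}a_l .
\]
Then $Z_0$ is real, $Z_k=t+\ii\beta^\top y$, and
\[
Z_j+R_j=(\lambda+\tfrac\ii2)c_j=\nu e^{\ii\theta}c_j,\qquad
Z_{j-1}+R_j=(\lambda-\tfrac\ii2)c_j=\nu e^{-\ii\theta}c_j .
\]
It follows that $|Z_j-e^{2\ii\theta}Z_{j-1}|\le2|R_j|$. By induction,
\[
|Z_j-e^{2\ii j\theta}Z_0|\le2\sum_{l\le j}|R_l|\le2\sqrt k\,\eta .
\]
Put $\sigma:=\sqrt kZ_0/\nu$. The case $j=k$ is the second inequality in \eqref{eq:rot}. Also,
\[
|\nu c_j-e^{\ii(2j-1)\theta}Z_0|=|Z_{j-1}+R_j-e^{2\ii(j-1)\theta}Z_0|\le2\sum_{l\le j}|R_l|\le2\sqrt k\,\eta .
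\]
Summing the squares over $j$ gives the first inequality.

The system $(\lambda I-B)y=t\beta$ has $2k$ homogeneous equations in $2k+1$ unknowns, so it has a nonzero solution. By \eqref{eq:rot} with $\eta=0$, every solution lies on the stated line. Hence the solution space is that line. \qed

\subsection{Proof of Proposition~\ref{prop:fold}}\label{app:fold}

(i) Write $H=\nabla^2\phi(y)$ and $\gamma=y^\top v$. Since $\norm{Hv}<k$, we have $\norm y^2<2k$. Thus $\norm y\le k$, $\lambda:=\ell(\norm y^2)=\norm y^2$, and
\[
Hv=(\lambda I-B)v+2\gamma y,\qquad \nabla^3\phi(y)[v,v,v]=6\gamma .
\]
By \eqref{eq:B}, $1/(4k)\le\norm{Bv}\le\mu+3\lambda$. Hence $\lambda\ge1/(16k)$.

We claim that $|\gamma|>1/(100k^2)$. Suppose not, and let $y^\perp,v^\perp$ be the components orthogonal to $\xi(\lambda)$. Apply Lemma~\ref{lem:rot} to $(y,t)$ and to $(v,0)$, with the same $\lambda$. Since $\nu\ge1/2$,
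\[
\norm{y^\perp}\le4k\mu\le\tfrac12\norm y,\qquad
\norm{v^\perp}\le4k(\mu+2k|\gamma|)\le\tfrac12 .
\]
Then $|\gamma|\ge\frac34\norm y-\frac14\norm y\ge1/(8\sqrt k)$, a contradiction. The claim follows, and with it $|6\gamma|\ge\mu$.

Next, $Hy=\nabla\phi(y)+2\lambda y$. Taking the inner product with $v$ gives
\[
|t\,\beta^\top v|\ge2\lambda|\gamma|-\mu(1+\norm y)\ge\frac1{800k^3}-2k\mu\ge\frac1{1000k^3}.
\]
Moreover $\sqrt k\,|t|\le\norm{\nabla\phi(y)}+\mu\le3k\sqrt{2k}+\mu$, so $|t|\le5k$. Therefore $|\beta^\top v|\ge\mu$.

(ii) Differentiating along \eqref{eq:curve} with respect to $\sigma$ gives $H\dot y=\dot t\beta$. Here $\dot y\ne0$, because $\xi^\top\dot y=1$. So $\dot t=0$ implies that $H$ is singular. Conversely, if $Hv=0$ for a unit vector $v$, then $\dot t\,\beta^\top v=0$, and $\dot t=0$ by (i).

It remains to count the critical points of the odd function $t(\sigma)$. There is none at $\sigma=0$, where $H=-B$, and none for $\sigma^2\ge2k$. For $0<\sigma<\sqrt{2k}$ we have $\sigma^2=\frac12\cot\theta$ and $\nu=1/(2\sin\theta)$, so
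\[
t=\Bigl(\frac{\cos\theta}{8k\sin^3\theta}\Bigr)^{1/2}\cos2k\theta,\qquad
\frac{d}{d\theta}\log|t|=-2k\tan2k\theta-\frac{\tan\theta+3\cot\theta}2 .
\]
This function has simple zeros at $\theta_j=(2j-1)\pi/(4k)$ for $1\le j\le k$, and tends to $0$ at $\theta_{k+1}:=\pi/2$. The zeros lie in the range considered, since $\frac12\cot\theta_1\le2k/\pi$. For $\theta<\theta_1$ the logarithmic derivative is negative. At a point where it vanishes,
\[
\frac{d^2}{d\theta^2}\log|t|=-4k^2-\frac{(\tan\theta+3\cot\theta)^2}{4}-\frac{1}{2\cos^2\theta}+\frac32(1+\cot^2\theta)<0 .
\]
So every critical point is a strict local maximum of $|t|$, and each interval $(\theta_j,\theta_{j+1})$ contains exactly one. This gives $k$ critical points with $\sigma>0$ and $k$ with $\sigma<0$.

(iii) These points cut the curve into $2k+1$ arcs, and $t$ is strictly monotone on each. This bounds the number of stationary points. The matrix $H$ has $k$ negative eigenvalues at $\sigma=0$ and none for large $|\sigma|$. By (i) and the argument of Remark~\ref{rem:fold}, its kernel has dimension at most one. The number of negative eigenvalues must therefore drop by exactly one at each of the $k$ singular points on either side of $\sigma=0$. Hence $H\succeq0$ only on the two outer arcs, and each of them contains at most one point with a given $t$. \qed

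\subsection{Proof of Proposition~\ref{prop:mirror}}\label{app:mirror}

Let $\lambda_y=\ell(\norm y^2)$ and $\lambda_w=\ell(\norm w^2)$, with corresponding $\nu_y,\theta_y$ and $\nu_w,\theta_w$. By \eqref{eq:dphi}, the hypothesis reads
\begin{equation}\label{eq:res}
\norm{(\lambda_yI-B)y-(\beta^\top w)\beta}\le\eta,\qquad
\norm{(\lambda_wI-B)w+(\beta^\top y)\beta}\le\eta .
\end{equation}
Put $\zeta:=\sqrt k\,(\beta^\top w+\ii\beta^\top y)$, so that $\ii\zeta=\sqrt k\,(-\beta^\top y+\ii\beta^\top w)$. Apply Lemma~\ref{lem:rot} to $(y,\beta^\top w)$ and to $(w,-\beta^\top y)$. Comparing moduli in \eqref{eq:rot} gives
\begin{equation}\label{eq:mod}
\bigl|\nu_y\norm y-|\zeta|\bigr|\le4k\eta,\qquad \bigl|\nu_w\norm w-|\zeta|\bigr|\le4k\eta .
\end{equation}
Since $\sigma$ in \eqref{eq:rot} is real, we also have
\[
|\operatorname{Im}(e^{-2\ii k\theta_y}\zeta)|\le2k\eta,\qquad
|\operatorname{Re}(e^{-2\ii k\theta_w}\zeta)|\le2k\eta .
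\]
Adding the absolute values of the real and imaginary parts of $e^{-2\ii k\theta_y}\zeta$ yields
\begin{equation}\label{eq:zeta}
|\zeta|\le4k\eta+2k\,|\theta_w-\theta_y|\,|\zeta| .
\end{equation}

We now show that the two angles are close. The function $s\mapsto s\sqrt{\ell(s^2)^2+1/4}$ has derivative at least $1/2$ on $[0,\infty)$. So \eqref{eq:mod} gives $\bigl|\norm w-\norm y\bigr|\le16k\eta$. The angle at radius $s$ is $\operatorname{arccot}(2\ell(s^2))$, and its derivative has absolute value
\[
\frac{4s\,\ell'(s^2)}{1+4\ell(s^2)^2}\le2 .
\]
Indeed, for $s^2\le2k$ this is the inequality $1+4s^4\ge2s$. For $2k\le s^2\le4k$ the quotient is at most $8\sqrt k/(16k^2)$, and for larger $s$ it is zero.

Hence $2k|\theta_w-\theta_y|\le64k^2\eta\le1/2$. Now \eqref{eq:zeta} gives $|\zeta|\le8k\eta$. By \eqref{eq:mod} and $\nu_w,\nu_y\ge1/2$, we conclude that $\norm w,\norm y\le24k\eta$. \qed

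\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Part (ii) is immediate from the definition of $F$. Below, $X\lesssim Y$ means $X\le N^{O(1)}Y$ with an absolute exponent that does not depend on $\alpha$, and $O_*(Y)$ denotes a vector of norm $\lesssim Y$. Since $N\ge4$, this absorbs absolute constants. At finitely many places we need a quantity that is $\lesssim\tau$ to lie below a fixed negative power of $N$. We choose $\alpha$ large enough for all of them.

\paragraph{Step 1: Size of the perturbation.}
Let $\tilde q:=q\circ\psi$. Since $0\le\psi'\le1/2$ and $|\psi''|=O(N)$, we have $|\tilde q|\le1$ and $\norm{\nabla\tilde q}\le1$, and $\nabla\tilde q$ is $O(N)$-Lipschitz. Moreover,
\begin{equation}\label{eq:dh}
\nabla h(z)=\tau\nabla\tilde q(z)-J\,\Pi(z).
\end{equation}
Thus $|h(z)|\lesssim1+\norm z$, while the norm and the Lipschitz constant of $\nabla h$ are $\lesssim1$. Also $\norm M\le k+1$. On the unit ball, the function $\tau^2h(Mx/\tau)$ and its gradient are therefore $\lesssim\tau$ in norm, and the gradient has Lipschitz constant $\lesssim1$. The cutoff in $E$ is supported in $\norm x^2\le1/(50k^2)$, and its first two derivatives are $\lesssim1$. Hence, on the whole space,
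\begin{equation}\label{eq:E}
|E|\lesssim\tau,\qquad\norm{\nabla E}\lesssim\tau,\qquad\operatorname{Lip}(\nabla E)\lesssim1 .
\end{equation}

\paragraph{Step 2: The assumptions.}
The second and third derivatives of $\phi$ are $\lesssim1$, so by \eqref{eq:E} we may take $1\le L\lesssim1$. We have $\nabla_yF=(\beta^\top w)\beta-\nabla\phi(y)$ and $\norm{\nabla^2_{xy}F\,v}=\sqrt k\,|\beta^\top v|$. So Assumption~\ref{as:fold} follows from Proposition~\ref{prop:fold}(i).

Let $A:=\ell(4k)I-B$. Then $A\succeq kI\succeq2I$. Since $0\le\ell\le4k$ and $\ell$ is constant on $[4k,\infty)$,
\[
|\phi(y)-\tfrac12y^\top Ay|\le8k^2,\qquad |y^\top\nabla\phi(y)-y^\top Ay|\le16k^2 .
\]
In particular $\phi(y)\ge\norm y^2-8k^2$, so we may take $\Delta\lesssim1$. Furthermore,
\[
(\beta^\top w)(\beta^\top y)-\phi(y)=y^\top\nabla_yF+y^\top\nabla\phi(y)-\phi(y)\ge\tfrac12\norm y^2-\tfrac12\norm{\nabla_yF}^2-24k^2 .
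\]
For $\rho\ge\rho_c:=3L$, inequality \eqref{eq:gap} now gives
\[
P_\rho(x,y)\ge F(x,y)+\tfrac12\norm{\nabla_yF}^2\ge\tfrac12\norm{(x,y)}^2-32k^2-\sup|E| .
\]
Since $\sup_vF(0,v)\le8k^2+\sup|E|$, Assumption~\ref{as:compact} holds with $D\lesssim1$. This proves (i).

\paragraph{Step 3: Localization.}
Let $(x,y)$ be $\tau^3$-stationary. We have $F=\frac12\norm u^2+F_0(w,y)+E(x)$, so \eqref{eq:E} gives $\norm u\lesssim\tau$ and $\norm{\nabla F_0(w,y)}\lesssim\tau$. For large $\alpha$, Proposition~\ref{prop:mirror} applies and yields
\begin{equation}\label{eq:small}
\norm x\lesssim\tau,\qquad\norm y\lesssim\tau .
\end{equation}
For large $\alpha$ it follows that $\norm x<1/(10k)$, so the cutoff in $E$ equals $1$ near $x$. By \eqref{eq:dphi} and \eqref{eq:small},
\[
\nabla\phi(w)=-Bw+O_*(\tau^3),\qquad\nabla\phi(y)=-By+O_*(\tau^3).
\]

\paragraph{Step 4: Eliminating the max-player.}
The bound on $\nabla_yF$ now reads $By+(\beta^\top w)\beta=O_*(\tau^3)$. Multiplying by $\beta^\top B^{-1}$ and using \eqref{eq:B}, we obtain $|\beta^\top y|\lesssim\tau^3$. So the coupling term contributes only $O_*(\tau^3)$ to $\nabla_xF$.

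Write $w=(a,b)$, $z:=Mx/\tau$ and $\nabla h(z)=(h_1,h_2)\in\R^n\times\R^k$. The three blocks of $\nabla_xF$ give
\[
u+\tau h_1=O_*(\tau^3),\qquad
-Sb+\tfrac\tau2h_2=O_*(\tau^3),\qquad
S^\top(-a+\tau h_2)=O_*(\tau^3).
\]
Since $\norm{S^{-1}}\le4k$, the last two relations imply $\frac12a+Sb=\tau h_2+O_*(\tau^3)$. Dividing this relation and the first one by $\tau$ shows that $z+J\nabla h(z)=O_*(\tau^2)$. By \eqref{eq:dh},
\begin{equation}\label{eq:planted}
z-\Pi(z)+\tau J\nabla\tilde q(z)=O_*(\tau^2).
\end{equation}

\paragraph{Step 5: Decoding.}
Let $\bar z:=\psi(\Pi(z))$. By \eqref{eq:planted}, $\norm{z-\Pi(z)}\lesssim\tau$. Hence
\[
\nabla\tilde q(z)=\nabla\tilde q(\Pi(z))+O_*(\tau)=(\tfrac12-\kappa)\nabla q(\bar z)+O_*(\tau).
\]
Substituting into \eqref{eq:planted} gives
\[
-J\nabla q(\bar z)=\omega+O_*(\tau),\qquad \omega:=\frac{z-\Pi(z)}{\tau(\frac12-\kappa)} .
\]
For large $\alpha$ the error term has norm at most $\kappa$. If $\omega_i>0$ then $\bar z_i=1-\kappa$, and if $\omega_i<0$ then $\bar z_i=\kappa$. So $\omega_i(s'-\bar z_i)\le0$ for all $s'\in[\kappa,1-\kappa]$. Given $s\in[0,1]$, let $s'$ be the nearest point of that interval. Using $\norm{\nabla q}\le1$,
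\[
-(J\nabla q(\bar z))_i(s-\bar z_i)\le|s-s'|+\omega_i(s'-\bar z_i)+\kappa\le2\kappa\le\delta .
\]
This proves (iii).

\paragraph{Step 6: Global minimax points.}
The function $V(t):=\max_y\{t\beta^\top y-\phi(y)\}$ is convex and even, so $V\ge V(0)$. We have $\max_yF(x,y)=\Phi_0(x)+E(x)$, where
\[
\Phi_0(x):=\tfrac12\norm u^2+\phi(w)+V(\beta^\top w).
\]
On the support of $E$ we have $\phi(w)\ge-\frac k2\norm w^2\ge-1/100$, and $|E|\le1/100$ for large $\alpha$. So both $\Phi_0$ and $\Phi_0+E$ are at least $V(0)-1/50$ there.

Now take $u=0$, $a=8^{-1/2}(1,-1,0,\dots,0)$ and $b=8^{-1/2}(1,1,0,\dots,0)$. At this point $E=0$, $\beta^\top w=0$ and $\phi(w)=\frac1{16}-\frac18$, so both functions equal $V(0)-1/16$. Their minimizers therefore lie outside the support of $E$, and hence coincide. Neither $\Phi_0$ nor the maximizers of $F(x,\cdot)$ involve $E$. This proves (iv). \qed

\subsection{Proof of Corollary~\ref{cor:ball}}\label{app:ball}

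By \eqref{eq:E}, we have $\norm u\lesssim\tau$, and \eqref{eq:res} holds for the given multipliers with some $\eta\lesssim\tau$. The derivation of \eqref{eq:mod} and \eqref{eq:zeta} used only \eqref{eq:res}.

Either $\lambda_y=0$ or $\norm y=1$, so $\nu_y=\max\{1/2,\nu_y\norm y\}$. The same holds for $w$. Hence \eqref{eq:mod} gives $|\nu_w-\nu_y|\le8k\eta$. Both angles lie in $(0,\pi/2]$ and $\sin\theta=1/(2\nu)$, so
\[
\tfrac14(\theta_w-\theta_y)^2\le1-\cos(\theta_w-\theta_y)\le|\sin\theta_w-\sin\theta_y|\le16k\eta .
\]
For large $\alpha$ we have $\eta\le1/(1024k^3)$, and then $2k|\theta_w-\theta_y|\le1/2$. As in Appendix~\ref{app:mirror}, this gives $\norm w,\norm y\le24k\eta<1$. So both multipliers vanish and \eqref{eq:small} holds. The rest of Step~3, and Steps~4 and~5, of Appendix~\ref{app:transfer} apply without change. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

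\paragraph{Step 1: An a priori bound.}
Consider a solution of \eqref{eq:bvp} with $x^0=0$ and $y^T=0$, but with step size $s/L$ for some $s\in[0,1]$. Write $G^j=(G^j_x,G^j_y)=\nabla F(x^j,y^{j+1})$. By smoothness,
\[
F(x^{j+1},y^{j+1})\le F(x^j,y^{j+1})-\frac s{2L}\norm{G_x^j}^2,\qquad
F(x^j,y^j)\ge F(x^j,y^{j+1})+\frac s{2L}\norm{G_y^j}^2 .
\]
Subtracting and summing over $j$ gives
\begin{equation}\label{eq:energy}
\frac s{2L}\sum_{j<T}\norm{G^j}^2\le F(0,y^0)-F(x^T,0)\le\Delta .
\end{equation}
By the Cauchy--Schwarz inequality and the choice of $T$,
\begin{equation}\label{eq:radius}
\norm{x^j},\ \norm{y^j}\le\sqrt{2T\Delta/L}\le T\epsilon/L\qquad\text{for all }j .
\end{equation}

\paragraph{Step 2: Existence.}
Collect the unknowns in $X=(x^1,\dots,x^T,y^0,\dots,y^{T-1})$. The system with step size $s/L$ reads $X=s\,\mathcal T(X)$, where $\mathcal T$ is the continuous map with components $-\frac1L\sum_{l<j}G^l_x$ and $\frac1L\sum_{l\ge j}G^l_y$. Schaefer's theorem \cite{schaefer} states that a continuous self-map $\mathcal T$ of a Euclidean space has a fixed point if the solutions of $X=s\,\mathcal T(X)$, $s\in[0,1]$, form a bounded set. This holds by \eqref{eq:radius}.

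Fix a solution of \eqref{eq:bvp}. By \eqref{eq:energy}, some index $j^*$ has $\norm{G^{j^*}}\le\sqrt{2L\Delta/T}\le\epsilon/\sqrt8$.

\paragraph{Step 3: The algorithm.}
Let $\mathcal U\subseteq\R^d$ and $\mathcal V\subseteq\R^m$ be the column space and the row space of $C$. By \eqref{eq:rank}, $\nabla_xF$ depends on $y$ only through its projection onto $\mathcal V$. Likewise, $\nabla_yF$ depends on $x$ only through its projection onto $\mathcal U$.

Put $\gamma:=2^{-T-2}\epsilon/L$. In each of $\mathcal U$ and $\mathcal V$, choose a $\gamma$-net of the ball of radius $T\epsilon/L$. By the usual volume bound, $(2^{T+4}T)^r$ points suffice for each net. For every choice of net points $\bar x^0,\dots,\bar x^{T-1}$ and $\bar y^1,\dots,\bar y^T$, the algorithm sets $\hat x^0=0$ and $\hat y^T=0$ and runs the two explicit recursions
\[
\hat x^{j+1}=\hat x^j-\tfrac1L\nabla_xF(\hat x^j,\bar y^{j+1}),\qquad
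\hat y^j=\hat y^{j+1}+\tfrac1L\nabla_yF(\bar x^j,\hat y^{j+1}).
\]
It then tests \eqref{eq:stat} at the $T$ points $(\hat x^j,\hat y^{j+1})$, and stops at the first success. Each choice costs at most $3T$ evaluations, which gives the stated total.

\paragraph{Step 4: Correctness.}
By \eqref{eq:radius}, for one choice every net point is within $\gamma$ of the projection of the corresponding point of the solution from Step~2. For that choice,
\[
\norm{\hat x^{j+1}-x^{j+1}}\le2\norm{\hat x^j-x^j}+\gamma,\qquad
\norm{\hat y^j-y^j}\le2\norm{\hat y^{j+1}-y^{j+1}}+\gamma .
\]
So all errors are at most $2^T\gamma=\epsilon/(4L)$. Therefore
\[
\norm{\nabla F(\hat x^{j^*},\hat y^{j^*+1})}\le\frac{\epsilon}{\sqrt8}+\frac{\sqrt2\,\epsilon}4=\frac\epsilon{\sqrt2},
\]
which implies \eqref{eq:stat}. \qed

\end{document}
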